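# The Limits of Cut Aggregation for Constrained Assortment Optimization under the Mixed-Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting-plane methods for mixed-logit assortment optimization generate cuts for every customer class. When classes are numerous, Pham and Mai (2024) group them into $L$ segments and sum the cuts within each segment. We determine how far this idea can be taken. Consider $m$ products, at most $n$ classes, and an optimality gap of $\epsilon$ times the largest price. Assume that $\epsilon$ is below an absolute constant, and that $1/\epsilon$ and the normalized preference weights are polynomially bounded in $m$. If $m$ and $n/L$ exceed a constant and $\ln 2L$ is at most a small multiple of $m$, the worst-case number of iterations under the best segmentation is
$$\exp\Big(\tilde\Theta\Big(\min\Big\{m,\ \frac nL,\ \frac{m}{\epsilon\ln 2L}\Big\}\Big)\Big).$$
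With $n$ and $L$ unrestricted, the worst-case number of cuts is $\exp(\tilde\Theta(\min\{m,\sqrt{m/\epsilon}\}))$. For $n$ below a threshold of this form, some instances need $\Omega(n/\ln n)$ cuts under every scheme that takes nonnegative combinations of class-wise valid linear inequalities. The lower bounds hold with equal prices and one cardinality constraint. The upper bounds hold for arbitrary prices and constraints, and rest on an explicit rule for splitting segments.

**Notation:** Vectors are in boldface, and $[m]=\{1,\dots,m\}$. We identify an assortment $S$ with its indicator vector $\mathbf x$, and write $\mathbf a(S)=\sum_{j\in S}a_j$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde\Theta$ hides factors polylogarithmic in $m$.

## 1 Introduction

A retailer choosing an assortment must anticipate how customers substitute between products. The mixed-logit (MMNL) model describes this behavior by a mixture of logit customer classes. The classes are often samples from a continuous distribution of tastes, so they can far outnumber the products.

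Pham and Mai (2024) solve the constrained MMNL assortment problem by a Cutting Plane (CP) method with outer-approximation and super-modular cuts. To keep the master problem small, they partition the classes into $L$ segments and sum the cuts within each segment. Fewer segments mean fewer cuts per iteration, but possibly more iterations. They prove finite convergence of their CP and select $L=20$ by experiment.

We ask what the best choice of segments can guarantee. We also ask whether stronger class-wise cuts, overlapping segments or regrouping can do better.

**Our contributions:** Let $\epsilon$ be the optimality gap as a fraction of the largest price, and put
$$\mathcal E=\min\Big\{m,\ \frac nL,\ \frac{m}{\epsilon\ln 2L}\Big\}.$$

(i) We prove lower bounds for $\epsilon$ below an absolute constant, on instances with equal prices and one cardinality constraint (Theorem 1). If $\mathcal E$ exceeds a constant and $\ln 2L$ is at most a small multiple of $m$, there is an instance on which every partition into $L$ segments needs $\exp(\Omega(\mathcal E))$ iterations. For large $n$ up to $\exp(c\min\{m,\sqrt{m/\epsilon}\})$, with $c$ a small constant, there is an instance on which every aggregation of class-wise valid linear cuts needs $\Omega(n/\ln n)$ cuts.

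(ii) We give a deterministic rule that splits segments during the run, with guarantees independent of $n$ (Theorem 2). Together with two elementary bounds, it matches the exponents in (i) up to polylogarithmic factors when $1/\epsilon$ and the normalized weights are polynomially bounded (Theorem 3). In that regime, for fixed $\epsilon$, $\exp(\sqrt m\,\mathrm{polylog}\,m)$ cuts suffice however many classes there are.

**Paper Outlines:** Section 2 reviews earlier work, and Section 3 defines the problem and the master problems. Section 4 proves the lower bounds, Section 5 proves the upper bounds, and Section 6 concludes.

## 2 Literature review

Exact methods for the MMNL assortment problem include the linear formulation of Bront et al. (2009) and the conic formulation of Şen et al. (2018). Désir et al. (2022) prove hardness of approximation. Hardness does not bound the number of CP iterations, because each iteration already solves an integer program. The cuts of Pham and Mai (2024) have precedents in competitive facility location (Ljubić and Moreno, 2018), where Mai and Lodi (2020) proposed grouping the customers. With equal prices, our model is that location problem, so our lower bounds apply to it too.

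In stochastic programming, the comparison of single and multiple cuts goes back to Birge and Louveaux (1988). Trukhanov et al. (2010) study intermediate levels of aggregation. Biel and Johansson (2019) let the partition change at every iteration, and bound the number of iterations from above by counting linear pieces. Song and Luedtke (2015), Ramírez-Pico et al. (2023) and Hewitt et al. (2026) use successively finer partitions, as our algorithm does.

Exponential examples are known for Kelley's method (Nesterov, 2004) and for outer approximation without disaggregation (Hijazi et al., 2014). Packing arguments give upper bounds exponential in the dimension (see Lan, 2022). These results make the terms $m$ and $n/L$ in $\mathcal E$ expected. To our knowledge, the term $m/(\epsilon\ln 2L)$, the exponent $\sqrt{m/\epsilon}$ and the lower bound for arbitrary aggregation are new.

Our proofs borrow from communication complexity. One can view a class as announcing its segment, and an assortment as replying with the name of an accurate cut. Babai et al. (1986) showed that set disjointness under product distributions costs about $\sqrt m$ bits. We adapt their sparse hard distribution and their greedy accumulation of sets. Our use of Talagrand's inequality to find nearly independent vectors follows Sherstov's (2012) proof of the gap-Hamming lower bound of Chakrabarti and Regev (2012). The multiplicative update in Section 5 and its potential function come from Littlestone (1988) and Kivinen and Warmuth (1997).

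## 3 Constrained Assortment Problem under the MMNL Model

### 3.1 Problem Formulation

Let $\mathcal X\subseteq\{0,1\}^m$ be a nonempty set of feasible assortments. Class $i\in[n]$ has probability $\rho_i>0$, preference weights $v_{ij}\ge0$ and prices $r_{ij}\ge 0$. We scale every no-purchase weight to $1$ and all prices into $[0,1]$. Put $r_i=\max_j r_{ij}$, $r'_{ij}=r_i-r_{ij}$, and
$$\Psi_i(\mathbf x)=1+\sum_jv_{ij}x_j,\qquad \Phi_i(\mathbf x)=\frac1{\Psi_i(\mathbf x)},\qquad N_i(\mathbf x)=r_i+\sum_jr'_{ij}v_{ij}x_j .$$
Note that $0\le N_i\le\Psi_i$. The expected revenue is $\sum_i\rho_ir_i-G(\mathbf x)$, where $G=\sum_i\rho_iN_i\Phi_i$. The problem is therefore
$$G^*=\min_{\mathbf x\in\mathcal X}G(\mathbf x).$$
Throughout, $0<\epsilon\le1/2$, the number $V\ge2$ bounds every $\Psi_i$ on $\mathcal X$, and $\Lambda=\ln(mV/\epsilon)$. The *mass* of a set $I$ of classes is $\rho(I)=\sum_{i\in I}\rho_i$.

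### 3.2 The Segment-based and Aggregated Master Problems

A *minorant* for class $i$ is an affine function $\ell$ with $\ell\le\Phi_i$ on $\mathcal X$. Both super-modular cuts of Pham and Mai are minorants. So is their outer-approximation (OA) cut at $\bar{\mathbf x}$,
$$\ell_i^{\bar{\mathbf x}}(\mathbf x)=\frac2{\Psi_i(\bar{\mathbf x})}-\frac{\Psi_i(\mathbf x)}{\Psi_i(\bar{\mathbf x})^2}.$$

**Segment-based CP.** Partition $[n]$ into segments $\mathcal G_1,\dots,\mathcal G_L$. The master minimizes $\sum_l(t_l+\sum_jx_jz_l^j)$ over $\mathbf x\in\mathcal X$ and $\mathbf t,\mathbf z\ge0$, subject to cuts. A *cut* for segment $l$ chooses a minorant $\ell_i$ for each $i\in\mathcal G_l$ and imposes
$$t_l\ge\sum_{i\in\mathcal G_l}\rho_ir_i\ell_i(\mathbf x),\qquad z_l^j\ge\sum_{i\in\mathcal G_l}\rho_ir'_{ij}v_{ij}\ell_i(\mathbf x)\quad(j\in[m]).\tag{1}$$

Each iteration solves the master, obtaining $\bar{\mathbf x}$ and a value $\underline G\le G^*$. The method stops if $G(\bar{\mathbf x})\le\underline G+\epsilon$. Otherwise it adds the OA cut at $\bar{\mathbf x}$ to every segment, and optionally the two super-modular cuts. Allowing one such round as a warm start, each segment has at most $3T$ cuts when the master is solved for the $T$th time.

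Call a master *$\epsilon$-tight* if its value is at least $G^*-\epsilon$. The method can stop only at an $\epsilon$-tight master.

**General aggregation.** When all prices equal $1$, we have $G=\sum_i\rho_i\Phi_i$. An *aggregated master* with $K$ cuts is
$$\min\Big\{\sum_i\rho_iy_i:\ \mathbf x\in\mathcal X,\ \mathbf y\ge0,\ \sum_iw_{ki}y_i\ge\sum_iw_{ki}\ell_{ki}(\mathbf x)\ \ \forall k\in[K]\Big\},\tag{Agg}$$
with arbitrary weights $w_{ki}\ge0$ and arbitrary minorants $\ell_{ki}$ for class $i$. This allows overlapping groups, a new grouping for each cut, and any facet of the convex hull of a single class's epigraph. The segment-based master is the case in which $w_{ki}=\rho_i$ on the segment of cut $k$ and $w_{ki}=0$ elsewhere.

## 4 Lower Bounds for Aggregated Cuts

### 4.1 A Family of Hard Instances

Fix the constants $\gamma=1/400$, $\beta=2^{-16}$ and $\eta=\beta\gamma/8$. An instance has integer parameters $C,q,n$ and a real parameter $\lambda$.

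The $2qC$ products are the triples $(b,u,\xi)\in[C]\times[q]\times\{\pm1\}$, and we call $b$ the *block* of the product. Any assortment of at most $C$ products is feasible. All prices are $1$, and $\rho_i=1/n$. Given a binary matrix $(a_{ij})$, set $v_{ij}=a_{ij}/\lambda$. Then
$$\Phi_i(\mathbf x)=f(D_i(\mathbf x)),\qquad D_i(\mathbf x)=\sum_ja_{ij}x_j,\qquad f(d)=\frac{\lambda}{\lambda+d}.$$

A *test assortment* contains exactly one product $(b,u_b,\xi_b)$ from each block. A random test assortment has independent uniform $\mathbf u\in[q]^C$ and $\boldsymbol\xi\in\{\pm1\}^C$.

We first show that a minorant can be accurate only in a short range of values of $D_i$.

**Proposition 1.** *Let $\lambda\ge512$. Every minorant $\ell$ for class $i$ has a center $d\in\mathbb R$ with the following property. If a test assortment $\mathbf x$ satisfies $D_i(\mathbf x)\le2\lambda$ and $|D_i(\mathbf x)-d|>\sqrt\lambda/16$, then $\Phi_i(\mathbf x)-\ell(\mathbf x)\ge\beta/\lambda$.*

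**Proof.** Write $\sigma=\Phi_i-\ell$. Let $\mathbf x'$ minimize $\sigma$ among the test assortments with $D_i\le2\lambda$, and put $d=D_i(\mathbf x')$. If there are no such assortments, any $d$ works. Take $\mathbf x$ as in the statement and let $\Delta=|D_i(\mathbf x)-d|$.

Exchange the products of $\mathbf x$ and $\mathbf x'$ one block at a time. Every intermediate pair $(\mathbf s,\mathbf s')$ consists of test assortments with $\mathbf s+\mathbf s'=\mathbf x+\mathbf x'$. The difference $D_i(\mathbf s)-D_i(\mathbf s')$ moves by at most $2$ per step and ends with the opposite sign. So some pair has $|D_i(\mathbf s)-D_i(\mathbf s')|\le1$.

For this pair, $\sigma\ge0$ and the affine terms cancel, so
$$2\sigma(\mathbf x)\ge\sigma(\mathbf x)+\sigma(\mathbf x')-\sigma(\mathbf s)-\sigma(\mathbf s')=\Phi_i(\mathbf x)+\Phi_i(\mathbf x')-\Phi_i(\mathbf s)-\Phi_i(\mathbf s').$$
The two pairs of $D_i$-values have the same midpoint and lie in $[0,2\lambda]$, where $f''\ge2/(27\lambda^2)$. The right side is therefore at least $(\Delta^2-1)/(54\lambda^2)$. Since $\Delta^2-1\ge\lambda/512$, we get $\sigma(\mathbf x)\ge1/(55296\lambda)\ge\beta/\lambda$. ∎

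Given a center $d_i$, call class $i$ *far* at $\mathbf x$ if $|D_i(\mathbf x)-d_i|>\sqrt\lambda/16$, and *near* otherwise. The next proposition gives a matrix for which every group of $3C$ classes usually contains many far classes.

**Proposition 2.** *There is an absolute constant $K_0\ge 512$ with the following property. If $q$ is a positive multiple of $8$ and*
$$K_0\le\lambda\le C/2,\qquad K_0\lambda qC\le n\le Ce^{\lambda q/K_0},\tag{2}$$
*then some binary matrix satisfies all of the following.*

*(a) For every set $I$ of $3C$ classes and all centers $(d_i)_{i\in I}$, the probability that at most $\gamma|I|$ of these classes are far at a random test assortment is at most $e^{-C/50}$.*

*(b) At every test assortment, at most $\gamma n/8$ classes have $D_i>2\lambda$.*

*(c) Every test assortment has $G(\mathbf x)\le G^*+\eta/\lambda$.*

We use Talagrand's (1996) inequality in the following form. If $Z$ is a convex $1$-Lipschitz function of independent variables in $[-1,1]$, and $\mu$ is a median of $Z$, then $\Pr(|Z-\mu|\ge t)\le4e^{-t^2/16}$.

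**Proof.** Draw the $a_{ij}$ as independent Bernoulli variables with mean $p=\lambda/C\le1/2$. Each numerical estimate below holds once $K_0$ is large enough.

*Step 1: distance from a subspace.* Fix a set $J$ of $2C$ classes and define the independent vectors
$$\mathbf g_{b,u}=\big(a_{i,(b,u,+1)}-a_{i,(b,u,-1)}\big)_{i\in J}.$$
Their entries are independent, with mean zero and variance $2p(1-p)\ge p$. Let $Z$ be the distance of $\mathbf g_{b,u}$ from a fixed subspace of dimension at most $C$. Then $\mathbb EZ^2\ge pC=\lambda$.

Integrating Talagrand's inequality gives $\mathbb E(Z-\mu)^2\le64$, so $\mu\ge\sqrt\lambda-8\ge\frac34\sqrt\lambda$. Hence
$$\Pr(Z<\sqrt\lambda/2)\le4e^{-\lambda/256}\le e^{-\lambda/300}.\tag{3}$$

*Step 2: few choices of $\mathbf u$ are degenerate.* Call block $b$ *short* for $\mathbf u$ if $\mathbf g_{b,u_b}$ is at distance less than $\sqrt\lambda/2$ from the span of $\{\mathbf g_{b',u_{b'}}:b'<b\}$. Call $\mathbf u$ *degenerate* if at least $C/2$ blocks are short. Let $\phi_J$ be the fraction of $[q]^C$ that is degenerate.

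Put $s=q/8$ and consider sequences $\mathbf u^1,\dots,\mathbf u^s$. A pair $(k,b)$ is a *repeat* if $u^k_b\in\{u_b^1,\dots,u_b^{k-1}\}$. The sequence is *spread* if each $k$ has at most $C/4$ repeats.

Given its predecessors, a uniform $\mathbf u^k$ repeats in each block independently with probability at most $1/8$. By Hoeffding's inequality, it has more than $C/4$ repeats with probability at most $e^{-C/32}$. Thus, if $\phi_J\ge2e^{-C/32}$, at least a fraction $e^{-Cs/32}$ of all sequences are spread and have only degenerate members.

Now fix a spread sequence and use the randomness of the matrix. If all members are degenerate, at least $Cs/4$ pairs $(k,b)$ are short and are not repeats. There are at most $2^{Cs}$ choices for this set of pairs. For a fixed choice, reveal the matrix block by block. Within one block the chosen pairs involve distinct vectors $\mathbf g_{b,u}$, and the relevant subspaces depend only on earlier blocks. By (3), all members are degenerate with probability at most $2^{Cs}e^{-\lambda Cs/1200}$.

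Markov's inequality now gives
$$\Pr(\phi_J\ge2e^{-C/32})\le\big(2e^{1/32}e^{-\lambda/1200}\big)^{Cs}\le e^{-\lambda qC/16000}.$$
By (2), the number of sets $J$ is at most $(en/2C)^{2C}\le e^{4\lambda qC/K_0}$. So with probability at least $3/4$, every $J$ has $\phi_J<2e^{-C/32}$. Steps 3 and 4 show that this event implies (a).

*Step 3: the signs.* Fix $J$, its centers, and a nondegenerate $\mathbf u$. The vector $\mathbf y=(D_i(\mathbf x)-d_i)_{i\in J}$ has the form
$$\mathbf y=\mathbf y_0+\tfrac12\sum_b\xi_b\,\mathbf g_{b,u_b},$$
where $\mathbf y_0$ does not depend on $\boldsymbol\xi$. Apply Gram–Schmidt in block order. Each block $b$ that is not short yields a unit vector $\mathbf e_b$, orthogonal to all earlier $\mathbf g_{b',u_{b'}}$, with $\langle\mathbf g_{b,u_b},\mathbf e_b\rangle\ge\sqrt\lambda/2$. There are more than $C/2$ such vectors, and they are orthonormal.

Reveal the signs in decreasing block order. The number $\langle\mathbf y,\mathbf e_b\rangle$ depends only on $\xi_b,\dots,\xi_C$. At least one value of $\xi_b$ makes its absolute value at least $\sqrt\lambda/4$. The number of blocks where this happens thus stochastically dominates a binomial variable with more than $C/2$ fair trials. It exceeds $C/8$ with probability at least $1-e^{-C/16}$.

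In that case $\|\mathbf y\|^2>\lambda C/128$, so one of the $2C$ coordinates exceeds $\sqrt\lambda/16$ in absolute value. Adding the probability that $\mathbf u$ is degenerate gives
$$\Pr_{\mathbf x}(\text{no class of }J\text{ is far})\le3e^{-C/32}.\tag{4}$$

*Step 4: many far classes.* Suppose that $F\le3\gamma C$ classes of $I$ are far at $\mathbf x$. A uniform $2C$-subset $J$ of $I$ avoids them all with probability
$$\prod_{t=0}^{F-1}\frac{C-t}{3C-t}\ge4^{-3\gamma C}.$$
Averaging (4) over $J$ bounds the probability in (a) by $3e^{-C/32}4^{3\gamma C}\le e^{-C/50}$.

*Step 5: parts (b) and (c).* Fix any assortment of exactly $C$ products. The $D_i$ are independent binomial variables with mean $\lambda$ and variance at most $\lambda$. Chebyshev's inequality gives $\Pr(D_i>2\lambda)\le1/\lambda\le\gamma/16$. By Hoeffding's inequality, the bound in (b) fails with probability at most $e^{-n\gamma^2/128}$.

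The function $f$ is $(1/\lambda)$-Lipschitz with values in $[0,1]$, so $\operatorname{Var}f(D_i)\le1/\lambda$. By Bernstein's inequality, $G$ differs from its mean by more than $\eta/(2\lambda)$ with probability at most $2e^{-n\eta^2/(12\lambda)}$. This mean is the same for all assortments of $C$ products.

There are at most $2^{2qC}$ such assortments, and $n\ge K_0\lambda qC$. So with probability at least $3/4$, neither failure occurs for any of them. Since $G$ is nonincreasing, $G^*$ is attained at one of them, which gives (c). Hence (a), (b) and (c) hold together with probability at least $1/2$. ∎

### 4.2 The Numbers of Iterations and Cuts

We now show that a small master underestimates $G$ at some test assortment.

**Proposition 3.** *Take an instance from Proposition 2, and let $\epsilon\le\eta/\lambda$. Neither of the following masters is $\epsilon$-tight:*

*(a) a segment-based master with at most $n/(12C)$ segments and at most $e^{C/50}/3$ cuts per segment;*

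*(b) an aggregated master with at most $n/(6C)$ cuts, provided that $n^2<e^{C/50}$.*

**Proof.** Write the master in the form (Agg), and give each $\ell_{ki}$ its center from Proposition 1. Let $\underline G(\mathbf x)$ be the master's value when a test assortment $\mathbf x$ is fixed. Linear programming duality gives $\pi_k\ge0$ with $\sum_k\pi_kw_{ki}\le1/n$ for all $i$, such that
$$G(\mathbf x)-\underline G(\mathbf x)=\sum_{k,i}\pi_kw_{ki}\big(\Phi_i(\mathbf x)-\ell_{ki}(\mathbf x)\big)+\sum_i\Big(\frac1n-\sum_k\pi_kw_{ki}\Big)\Phi_i(\mathbf x).$$
The right side is a weighted average of nonnegative terms, in which each class has total weight $1/n$.

Let $\nu$ be the sum of $\pi_kw_{ki}$ over the pairs for which $i$ is near the center of $\ell_{ki}$. Every other term with $D_i(\mathbf x)\le2\lambda$ is at least $\beta/\lambda$, either by Proposition 1 or because $\Phi_i(\mathbf x)\ge1/3$. By Proposition 2(b),
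$$G(\mathbf x)-\underline G(\mathbf x)\ge\frac\beta\lambda\Big(1-\nu-\frac\gamma8\Big).$$
If $\nu\le1-\gamma/2$, this is at least $3\eta/\lambda$. Proposition 2(c) then gives $\underline G(\mathbf x)\le G^*-2\eta/\lambda<G^*-\epsilon$. It remains to find such an $\mathbf x$ in each case.

(a) Divide each segment into batches of $3C$ classes, leaving out fewer than $3C$ classes per segment. The batches cover at least $3n/4$ classes. Call a batch *missed* at $\mathbf x$ if, for every cut of its segment, more than a fraction $\gamma$ of the batch is far.

By Proposition 2(a), each batch is missed with probability at least $2/3$. So at some $\mathbf x$, the missed batches cover at least $n/2$ classes. Here $w_{ki}=1/n$ on the segment of cut $k$, and the $\pi_k$ of each segment sum to at most $1$. Hence $\nu\le1-\gamma/2$.

(b) For each cut $k$, sort the classes by decreasing $w_{ki}$. Divide them into consecutive batches of size $3C$, the last of which may be incomplete. There are at most $n^2$ complete batches over all cuts. By Proposition 2(a), at some $\mathbf x$ more than a fraction $\gamma$ of every complete batch is far.

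By the ordering, the far classes of a complete batch carry at least $\gamma$ times the weight of the next batch. Since $\pi_kw_{ki}\le1/n$, the first batches of all cuts contribute at most $3CK/n\le1/2$ to the sum $P=\sum_{k,i}\pi_kw_{ki}$. As $P\le1$,
$$\nu\le P-\gamma(P-1/2)\le1-\gamma/2.\qquad∎$$

Choosing the parameters gives our lower bounds.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for $\epsilon\le c$. In both parts, the instance has at most $m$ products, unit prices, one cardinality constraint, and $\Psi_i\le m$ on $\mathcal X$.*

*(a) Suppose that $\ln2L\le cm$ and $\mathcal E\ge1/c$. There is an instance with at most $n$ classes on which every $\epsilon$-tight segment-based master with at most $L$ segments has at least $3e^{c\mathcal E}$ cuts in some segment. In particular, the segment-based CP needs at least $e^{c\mathcal E}$ iterations for every such partition.*

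*(b) Suppose that $1/c\le n\le\exp(c\min\{m,\sqrt{m/\epsilon}\})$. There is an instance with $n$ classes on which every $\epsilon$-tight aggregated master has at least $n/(700\ln n)$ cuts.*

**Proof.** Given $C$ and a number $n'$ of classes, put
$$h=\ln(n'/C),\qquad\lambda=\min\{\eta/\epsilon,\ C/2,\ K_0h\},\qquad q=8\lceil K_0h/\lambda\rceil .$$
Then $K_0h\le\lambda q\le16K_0h$. Let $K_1\ge12$ be a sufficiently large integer constant, and suppose that $\epsilon\le1/K_1$, $C\ge K_1$ and $n'\ge K_1C$. Then $\lambda\ge K_0$ and $16K_0^2h\le e^h$, so (2) holds for $n'$. Also $\epsilon\le\eta/\lambda$. The number of products satisfies
$$2qC\le32K_0hC/\lambda\le K_1\max\{C,\ h,\ \epsilon Ch\},\tag{5}$$
and $\Psi_i\le1+C/\lambda\le2qC$ on $\mathcal X$.

(a) Take $C=\lfloor c_1\mathcal E\rfloor$ and $n'=K_1CL$, so that $h=\ln(K_1L)=O(\ln2L)$. Choose the constant $c_1$ small, and then $c$ much smaller. The definition of $\mathcal E$ and the hypotheses give $C\ge K_1$ and $n'\le n$, and make (5) at most $m$. Since $L\le n'/(12C)$, Proposition 3(a) requires more than $e^{C/50}/3\ge3e^{c\mathcal E}$ cuts in some segment.

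(b) Take $n'=n$ and $C=\lceil101\ln n\rceil$, so that $n^2<e^{C/50}$ and $h\le\ln n$. For small $c$, the hypotheses give $C\ge K_1$ and $n\ge K_1C$, and make (5) at most $m$. Proposition 3(b) requires more than $n/(6C)\ge n/(700\ln n)$ cuts. ∎

Theorem 1 concerns only the final master. It therefore holds for every rule that selects the cut points, including rules that know the optimum.

**Branch-and-Cut.** The bounds on cuts extend to minorants that are valid, and enforced, only at a node where some variables $x_j$ are fixed. In Proposition 1, choose $\mathbf x'$ within that node; the exchanges preserve all fixed variables. Proposition 3 then gives an assortment whose value stays below $G^*-\epsilon$ under all the cuts that apply to it. Cuts are counted over the whole tree.

## 5 A Matching Segmentation Scheme

Prices and constraints are now arbitrary. Only the OA cuts are needed in this section.

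### 5.1 Counting Iterations

The CP stops quickly if each segment needs to distinguish only a few kinds of assortment. Put $\delta=\epsilon^2/(32V^2)$.

**Proposition 4.** *Fix a partition. Suppose that each segment $l$ has a signature map $\chi_l$ on $\mathcal X$ with at most $Q$ values, and that each $\mathbf x\in\mathcal X$ has a set $B(\mathbf x)$ of exceptional classes. Suppose also that*
$$\chi_l(\mathbf x)=\chi_l(\bar{\mathbf x}),\ \ i\in\mathcal G_l\setminus\big(B(\mathbf x)\cup B(\bar{\mathbf x})\big)\quad\Longrightarrow\quad\Big|\frac{\Psi_i(\mathbf x)}{\Psi_i(\bar{\mathbf x})}-1\Big|\le\frac{\sqrt\epsilon}2.\tag{6}$$
*Then the segment-based CP has at most $4Q/\epsilon$ nonterminal iterations whose iterate $\mathbf x$ satisfies $\rho(B(\mathbf x))\le\delta$.*

**Proof.** At a master solution, the gap $G(\mathbf x)-\underline G$ is the sum over segments of
$$\Delta_l=\sum_{i\in\mathcal G_l}\rho_iN_i(\mathbf x)\Phi_i(\mathbf x)-t_l-\sum_jx_jz_l^j .$$
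Always $\Delta_l\le\rho(\mathcal G_l)$. If the OA cut at $\bar{\mathbf x}$ is present, then (1) and $N_i\le\Psi_i$ give
$$\Delta_l\le\sum_{i\in\mathcal G_l}\rho_iN_i(\mathbf x)\big(\Phi_i(\mathbf x)-\ell_i^{\bar{\mathbf x}}(\mathbf x)\big)\le\sum_{i\in\mathcal G_l}\rho_i\Big(\frac{\Psi_i(\mathbf x)}{\Psi_i(\bar{\mathbf x})}-1\Big)^2.\tag{7}$$

Call segment $l$ *clean* at $\mathbf x$ if $B(\mathbf x)$ contains at most a fraction $\epsilon/(8V^2)$ of its mass. If $\rho(B(\mathbf x))\le\delta$, the segments that are not clean have mass at most $\epsilon/4$.

Call a clean segment *old* if it was clean with the same signature at an earlier iterate, and *new* otherwise. For an old segment, apply (7) with that earlier iterate. The squares are at most $\epsilon/4$ for nonexceptional classes and at most $V^2$ for the rest. Hence $\Delta_l\le(\epsilon/2)\rho(\mathcal G_l)$.

So at each iteration being counted, the new segments have mass greater than $\epsilon/4$. Each segment is new at most $Q$ times, and the masses of the segments sum to $1$. ∎

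Two simple choices have $B(\mathbf x)=\emptyset$. The signature $\chi_l(\mathbf x)=\mathbf x$ gives $\exp(O(m+\Lambda))$ iterations for any partition. Alternatively, use segments of at most $\lceil n/L\rceil$ classes, and record $\lfloor\ln\Psi_i(\mathbf x)/\ln(1+\sqrt\epsilon/2)\rfloor$ for each member. Together these give
$$\ln T=O\big(\Lambda\min\{m,\lceil n/L\rceil\}\big)\tag{8}$$
for the number $T$ of iterations.

With singleton segments, the second choice gives $O(\epsilon^{-3/2}\ln V)$ iterations. So for fixed $\epsilon$, the unaggregated CP uses $O(n\ln m)$ cuts on the instances of Theorem 1(b). No aggregation saves more than a factor $O(\ln n\ln m)$ there.

### 5.2 Learning the Segments

To remove the dependence on $n$, we let each class learn a rough description of its own weights. Classes with the same learning history share a segment.

Fix $k\in[m]$, and put $\tau=\sqrt\epsilon/24$ and $H=\lceil\log_2V\rceil$. The *state* of a class consists of a set $U_h\subseteq[m]$ and a positive vector $\mathbf p_h\in\mathbb R^m$ for each scale $h=0,\dots,H$. Initially $U_h=\emptyset$ and every entry of $\mathbf p_h$ is $1/m$.

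The state of class $i$ *fits* $S\in\mathcal X$ if, for every $h$ with $\Psi_i(S)\le2^h$,
$$|S\setminus U_h|\le m/k\qquad\text{and}\qquad\big|\mathbf p_h(S\cap U_h)-2^{-h}\mathbf v_i(S\cap U_h)\big|\le\tau.\tag{9}$$
Let $B(S)$ be the set of classes whose states do not fit $S$. To *correct* such a class, take the smallest $h$ with $\Psi_i(S)\le 2^h$ at which (9) fails:

- If the first inequality fails, replace $U_h$ by $U_h\cup S$.
- Otherwise, multiply the entries of $\mathbf p_h$ on $S\cap U_h$ by $e^{\tau/2}$ if their sum is too small, and by $e^{-\tau/2}$ if it is too large.

There are $3(H+1)$ types of correction. The new state is determined by the old state, $S$ and the type.

**Proposition 5.** *Along any sequence of feasible assortments, a class is corrected at most*
$$M=\Big\lceil(H+1)\Big(k+\frac{4(k\ln m+1)}{\tau^2}\Big)\Big\rceil=O(k\Lambda^2/\epsilon)$$
*times.*

**Proof.** Fix a class $i$, a scale $h$ and a finite sequence. Each enlargement adds more than $m/k$ products to $U_h$, so there are fewer than $k$ enlargements. Let $U$ be the final set. Define $\alpha_j=2^{-h}v_{ij}$ for $j\in U$, and $\alpha_j=0$ otherwise. Every assortment added to $U_h$ has $\Psi_i\le2^h$, so $\alpha_j\le1$ and $\sum_j\alpha_j\le k$.

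With $0\ln0=0$, consider the potential
$$\sum_j\Big(\alpha_j\ln\frac{\alpha_j}{p_{hj}}-\alpha_j+p_{hj}\Big).$$
It is nonnegative, starts at no more than $k\ln m+1$, and is unchanged by enlargements.

Consider a multiplicative correction on $A=S\cap U_h\subseteq U$. Write $a=\boldsymbol\alpha(A)\le1$, $\hat a=\mathbf p_h(A)$ and $\zeta=\tau/2$. If $\hat a<a-\tau$, the potential changes by
$$-\zeta a+(e^\zeta-1)\hat a\le-\zeta a+(\zeta+\zeta^2)\hat a\le-\zeta\tau+\zeta^2 .$$
If $\hat a>a+\tau$, it changes by
$$\zeta a-(1-e^{-\zeta})\hat a\le\zeta a-(\zeta-\zeta^2/2)(a+\tau)\le-\zeta\tau+\zeta^2 .$$
In both cases it falls by at least $\tau^2/4$. Summing over the scales proves the claim. ∎

To *refine at $S$*, correct every class in $B(S)$ once. Then split each segment by the type of correction its members received, with the uncorrected members forming one part. Starting from a single segment, the members of a segment always have the same state.

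> **Algorithm 1: Cutting Plane with learned segments**
>
> Start with one segment, the initial states and no cuts. Repeat:
>
> 1. Solve the master, obtaining $\bar{\mathbf x}$ and $\underline G$. If $G(\bar{\mathbf x})\le\underline G+\epsilon$, return $\bar{\mathbf x}$.
> 2. If $\rho(B(\bar{\mathbf x}))\le\delta$, add the OA cut at $\bar{\mathbf x}$ to every segment.
> 3. Otherwise, refine at $\bar{\mathbf x}$ and restart the master on the new partition with no cuts.

Apart from solving the master, an iteration takes a number of arithmetic operations polynomial in $m$, $n$ and $\Lambda$.

**Theorem 2.** *For every instance and every $k\in[m]$, Algorithm 1 returns an assortment with $G\le G^*+\epsilon$. It uses at most*
$$\exp\big(O(k\Lambda^3/\epsilon)\big)\ \text{ segments}\qquad\text{and}\qquad\exp\big(O(\Lambda^2m/k)\big)\ \text{ iterations}.$$
*There is also a fixed partition on which the segment-based CP satisfies both bounds.*

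**Proof.** The stopping test and $\underline G\le G^*$ give the accuracy.

*Segments.* Each refinement corrects classes of mass greater than $\delta$. By Proposition 5, there are at most $R=\lfloor M/\delta\rfloor$ refinements. The segment of a class is determined by a list of at most $M$ pairs, each giving a refinement number and a correction type. The number of segments is therefore at most
$$\big(1+3(H+1)R\big)^M=\exp\big(O(k\Lambda^3/\epsilon)\big).$$

*Signatures.* Fix the states between two refinements. Using the common state of segment $l$, let $\chi_l(S)$ record two items for each $h$:

- the set $S\setminus U_h$ if it has at most $m/k$ elements, and a special symbol otherwise;
- the integer $\lfloor\min\{2,\mathbf p_h(S\cap U_h)\}/\tau\rfloor$.

The number of signatures is at most
$$Q=\Big(\big((m+1)^{m/k}+1\big)(2/\tau+1)\Big)^{H+1}=\exp\big(O(\Lambda^2m/k)\big).$$

To verify (6), suppose that $\chi_l(S)=\chi_l(S')$ and that the state of $i\in\mathcal G_l$ fits both sets. Let $\psi=\max\{\Psi_i(S),\Psi_i(S')\}$, and choose $h$ with $\psi\le2^h<2\psi$. Then (9) holds at scale $h$ for both sets.

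Equality of the signatures gives $S\setminus U_h=S'\setminus U_h$. The numbers $\mathbf p_h(S\cap U_h)$ and $\mathbf p_h(S'\cap U_h)$ are at most $1+\tau<2$, so equality of the signatures also shows that they differ by at most $\tau$. Hence
$$|\Psi_i(S)-\Psi_i(S')|\le3\tau2^h\le6\tau\psi=\sqrt\epsilon\,\psi/4 .$$
In particular, both values are at least $\psi/2$, and (6) follows.

*Iterations.* By Proposition 4, each partition is used for at most $1+4Q/\epsilon$ iterations. The total is at most $(R+1)(1+4Q/\epsilon)=\exp(O(\Lambda^2m/k))$.

*A fixed partition.* Before starting the CP, refine as long as some $S\in\mathcal X$ has $\rho(B(S))>\delta$. The same bounds on refinements and segments apply. Afterwards $\rho(B(S))\le\delta$ for every $S\in\mathcal X$, so Proposition 4 bounds the whole run. ∎

The fixed partition is an existence result, since constructing it requires a search over $\mathcal X$. Algorithm 1 avoids that search by refining only at its own iterates.

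### 5.3 The Resulting Trade-off

It remains to choose $k$.

**Theorem 3.** *Consider any instance with at most $m$ products and at most $n$ classes.*

*(a) For every $L\ge1$, some partition into at most $L$ segments makes the segment-based CP stop within $\exp(O(\Lambda^5(1+\mathcal E)))$ iterations.*

*(b) Some partition makes it stop with at most $\exp(O(\Lambda^3\min\{m,\sqrt{m/\epsilon}\}))$ cuts in total.*

**Proof.** The bounds increase with $m$ and $n$, so we may take these to be the actual sizes.

(a) Equation (8) covers the first two terms of $\mathcal E$. For the third, write the segment bound of Theorem 2 as $\exp(K_2k\Lambda^3/\epsilon)$, and put
$$k=\min\big\{m,\ \lfloor\epsilon\ln L/(K_2\Lambda^3)\rfloor\big\}.$$
If $k=0$, then $\epsilon\ln2L=O(\Lambda^3)$, and (8) gives $\ln T=O(\Lambda^4m/(\epsilon\ln2L))$. If $k=m$, Theorem 2 gives $\ln T=O(\Lambda^2)$. Otherwise $k=\Omega(\epsilon\ln(2L)/\Lambda^3)$, and Theorem 2 gives $\ln T=O(\Lambda^5m/(\epsilon\ln2L))$.

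(b) If $\epsilon m<1$, use one segment and (8). Otherwise take $k=\lceil\sqrt{\epsilon m}\rceil$ in Theorem 2, and multiply the numbers of segments and iterations. ∎

Now let $V=m^a$ for a fixed $a\ge1$, and let $m^{-a}\le\epsilon\le c$. Then $\Lambda$ is of order $\ln m$, and the instances of Theorem 1 satisfy this bound on $\Psi_i$. Under the hypotheses of Theorem 1(a), the worst-case number of iterations for the best partition is therefore $\exp(\tilde\Theta(\mathcal E))$.

Next take the largest $n$ allowed in Theorem 1(b). For large $m$, the worst-case number of cuts over all $n$, with the best partition, is
$$\exp\big(\tilde\Theta(\min\{m,\sqrt{m/\epsilon}\})\big).$$
The lower bound here holds for all of (Agg), while the upper bound uses only disjoint segments and OA cuts. Super-modular cuts, class-wise convex hulls and overlapping groups thus cannot improve this exponent by more than a polylogarithmic factor.

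## 6 Conclusion

For small gaps, and with $1/\epsilon$ and the weights polynomially bounded, we have determined the worst-case trade-off between segments and iterations up to polylogarithmic factors in the exponent. When the third term of $\mathcal E$ is the smallest, it reads $\ln(2L)\cdot\ln T=\tilde\Theta(m/\epsilon)$. For fixed $\epsilon$, some instances need nearly one cut per class until $\ln n$ reaches about $\sqrt m$. Beyond that point, further classes need not enlarge the master.

These results are asymptotic and worst-case, and we have not optimized the constants. They do not conflict with the speedups that Pham and Mai observe on their random instances. The lower bounds also cover only linear cuts that are combinations of class-wise valid inequalities. A linear-cut method that improves on them must use inequalities that are valid for a sum of classes but do not arise in that way.

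## References

Babai, L., Frankl, P., and Simon, J. (1986). Complexity classes in communication complexity theory. *Proceedings of FOCS*.

Biel, M., and Johansson, M. (2019). Dynamic cut aggregation in L-shaped algorithms. arXiv:1910.13752.

Birge, J. R., and Louveaux, F. V. (1988). A multicut algorithm for two-stage stochastic linear programs. *European Journal of Operational Research*, 34.

Bront, J. J. M., Méndez-Díaz, I., and Vulcano, G. (2009). A column generation algorithm for choice-based network revenue management. *Operations Research*, 57.

Chakrabarti, A., and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing*, 41.

Désir, A., Goyal, V., and Zhang, J. (2022). Capacitated assortment optimization: Hardness and approximation. *Operations Research*, 70.

Hewitt, M., Maggioni, F., and Spinelli, A. (2026). A novel L-shaped refinement chain cuts method for two-stage stochastic programs. arXiv:2606.02469.

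Hijazi, H., Bonami, P., and Ouorou, A. (2014). An outer-inner approximation for separable mixed-integer nonlinear programs. *INFORMS Journal on Computing*, 26.

Kivinen, J., and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132.

Lan, G. (2022). Complexity of stochastic dual dynamic programming. *Mathematical Programming*, 191.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2.

Ljubić, I., and Moreno, E. (2018). Outer approximation and submodular cuts for maximum capture facility location problems with random utilities. *European Journal of Operational Research*, 266.

Mai, T., and Lodi, A. (2020). A multicut outer-approximation approach for competitive facility location under random utilities. *European Journal of Operational Research*, 284.

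Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Pham, H. G., and Mai, T. (2024). Outer approximation and super-modular cuts for constrained assortment optimization under mixed-logit model. arXiv:2407.18532.

Ramírez-Pico, C., Ljubić, I., and Moreno, E. (2023). Benders adaptive-cuts method for two-stage stochastic programs. *Transportation Science*, 57.

Şen, A., Atamtürk, A., and Kaminsky, P. (2018). A conic integer optimization approach to the constrained assortment problem under the mixed multinomial logit model. *Operations Research*, 66.

Sherstov, A. A. (2012). The communication complexity of gap Hamming distance. *Theory of Computing*, 8.

Song, Y., and Luedtke, J. (2015). An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse. *SIAM Journal on Optimization*, 25.

Talagrand, M. (1996). A new look at independence. *Annals of Probability*, 24.

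Trukhanov, S., Ntaimo, L., and Schaefer, A. (2010). Adaptive multicut aggregation for two-stage stochastic linear programs with recourse. *European Journal of Operational Research*, 206.
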